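\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\newcommand{\Rin}{\mathcal{R}_{\sf i}}
\newcommand{\Rout}{\mathcal{R}_{\sf o}}
\newcommand{\Routt}{\mathcal{R}_{\sf o}^{\sf OWC}}
\newcommand{\Cowc}{\mathcal{C}_{\sf OWC}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof That the Poisson Two-Way Channel Gains Little From Adaptation at High Dark Current}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A full-duplex terminal may adapt its transmission to what it receives. Seo, Chaaban, Varshney, and Alouini showed that this gains little on the continuous-time Poisson two-way channel with peak power $A$, average power constraints, and large dark current $sA$: Shannon's inner bound and the capacity region are both within $O(s^{-2})$ of the rectangle of one-way capacities. We replace their asymptotic calculation by a single comparison of second derivatives. It shows, for every $s>0$, that non-adaptive codes simultaneously achieve a fraction $s/(s+1)$ of both one-way capacities, so that the gap in each rate is at most $A/(8s(s+1))$. We also give a direct proof of their capacity theorem for injective semi-deterministic channels with input-independent noise.
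\end{abstract}

\section{Introduction} \label{sec:intro}
In a full-duplex link, each terminal listens while it transmits. Its encoder can therefore react to the incoming signal, at the price of a more complicated system. It is useful to know when little or no rate is lost by declining this option.

The question goes back to Shannon's two-way channel (TWC) \cite{Shannon}, whose inner bound is attained without adaptation. The bound is tight for the Gaussian TWC \cite{Han} and for injective semi-deterministic (ISD) TWCs \cite{CVA,SCVA}. Weng, Song, Alajaji, and Linder \cite{WSAL} gave more general conditions for tightness, one ingredient of which is that the mutual information in one direction does not depend on the receiver's own input. An additive relaxation of this invariance leads to approximate capacity results for discrete TWCs \cite{WAL}.

For optical links with photon counters, the natural model is the continuous-time Poisson channel. Its one-way capacity was found by Kabanov \cite{Kabanov} and Davis \cite{Davis}, and Wyner \cite{Wyner} rederived it by discretizing time. Seo, Chaaban, Varshney, and Alouini \cite{SCVA} introduced the Poisson TWC. Their main new result \cite[Thm.~6]{SCVA} is that its capacity region lies within $O(s^{-2})$ of the rectangle of one-way capacities, where $s$ is the ratio of dark current to peak power. Their proof, the only one we know, reduces the gap to five terms of the form $u\log u$, derives an equation for its rescaled limit by l'H\^opital's rule, and evaluates the limit with four Taylor expansions.

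Here we avoid that calculation. As a function of the sender's duty cycle $p$, the information rate against a normalized background $b$ vanishes at $p=0$ and $p=1$ and has second derivative $-1/(b+p)$. Self-interference raises $b$ from $s$ to at most $s+1$. This multiplies the second derivative, and hence the rate, by a factor between $s/(s+1)$ and $1$. The results are as follows.
\begin{itemize}
\item For the Poisson TWC with peak and average power constraints, we prove \cite[Thm.~6]{SCVA} in a multiplicative form that holds for every $s>0$ (Thm.~\ref{thm:main}). Adaptive encoders are allowed throughout. The same comparison recovers the leading constant computed in the appendix of \cite{SCVA} (Cor.~\ref{cor:const}).

\item To cover both channel classes of \cite{SCVA}, we derive the ISD capacity theorem \cite[Thm.~2 and Cor.~1]{SCVA} from one use of the chain rule (Thm.~\ref{thm:isd}). This part only streamlines an argument that was already short.
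\end{itemize}

No result of \cite{SCVA} is assumed. The tools themselves are not new. Comparing Jensen gaps through second derivatives is classical (see \cite[Chap.~6]{Steele}, and \cite{SV} for related comparisons of divergences), on-off keying in short slots is from \cite{Wyner}, and our converse is the argument of \cite{Kabanov,Davis} conditioned on the receiver's message. Lem.~\ref{lem:compare} can be read as a multiplicative counterpart, for the Poisson channel, of the approximate invariance in \cite{WAL}.

\section{Model and Preliminaries} \label{sec:model}
\subsection{Two-Way Codes}
Throughout, $\{i,j\}=\{1,2\}$ and logarithms are natural. Terminal $i$ holds a message $W_i$, uniform on $\{1,\ldots,M_i\}$ and independent of $W_j$. Its input at any time is a function of $W_i$ and its earlier outputs. The code is \emph{non-adaptive} if each input depends on the local message alone. After a transmission of duration $T$, terminal $i$ estimates $W_j$ from $W_i$ and its outputs.

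A pair $(R_1,R_2)\in\mathbb{R}_+^2$ is achievable if there is a sequence of codes with $T\to\infty$, $\log M_i\ge TR_i$, and both average error probabilities tending to zero. The capacity region $\mathcal{C}$ is the closure of the set of achievable pairs.

\subsection{Shannon's Bounds}
Consider a discrete memoryless TWC in which each input may have its own average cost constraint. To an admissible input distribution associate the rectangle
\begin{align*}
[0,I(X_1;Y_2|X_2)]\times[0,I(X_2;Y_1|X_1)].
\end{align*}
Let $\Rout$ be the closure of the union of all these rectangles, and let $\Rin$ be the closed convex hull of those arising from independent inputs. Then $\Rin\subseteq\mathcal{C}\subseteq\Rout$, and $\Rin$ is attained by non-adaptive codes in which every codeword obeys its cost constraint \cite{Shannon}, \cite[Chaps.~3 and 17]{EGK}.

\section{The Injective Semi-Deterministic TWC} \label{sec:isd}
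\begin{defi}[\cite{CVA,SCVA}]
A memoryless TWC is ISD with input-independent noise if
\begin{align*}
Y_i=f_i(X_i,T_i),\qquad T_i=g_i(X_j,Z_i),
\end{align*}
where $f_i$ and $g_i$ are one-to-one in their second arguments and $(Z_1,Z_2)$ is independent of $(X_1,X_2)$.
\end{defi}

\begin{thm} \label{thm:isd}
For such a channel on finite alphabets,
\begin{align*}
\Rin=\mathcal{C}=\Rout=[0,C_1]\times[0,C_2],
\end{align*}
where $C_i=\sup I(X_i;T_j)=\sup H(T_j)-H(Z_j)$, the suprema being over admissible distributions of $X_i$.
\end{thm}
\begin{IEEEproof}
Injectivity of $f_j$, the chain rule, and the Markov chain $X_j-X_i-T_j$ give
\begin{align} \label{eq:isd}
I(X_i;Y_j|X_j)+I(X_j;T_j)=I(X_i,X_j;T_j)=I(X_i;T_j).
\end{align}
So $I(X_i;Y_j|X_j)\le I(X_i;T_j)$, with equality for independent inputs. The right side depends only on the distribution of $X_i$, so both of Shannon's bounds equal $[0,C_1]\times[0,C_2]$. Injectivity of $g_j$ gives $H(T_j|X_i)=H(Z_j)$, and hence the second formula for $C_i$.
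\end{IEEEproof}

Conditions (C1) and (C2), also asserted in \cite[Thm.~2]{SCVA}, are not needed here but are immediate. Indeed, $H(Y_j|X_1,X_2)=H(Z_j)$ does not depend on the input distribution, and $H(Y_j|X_j)=H(T_j|X_j)\le H(T_j)$, where $H(T_j)$ is the value of $H(Y_j|X_j)$ under the product of the input marginals. Identity \eqref{eq:isd} also holds for real alphabets and Borel maps, so Shannon's bounds coincide there too, with $C_i=\sup I(X_i;T_j)$.

\section{The Poisson TWC} \label{sec:poisson}
\subsection{Channel Model}
Fix a peak power $A>0$, a dark current $\lambda_0=sA>0$, and $\sigma_1,\sigma_2\in[0,1]$. Terminal $i$ emits photons $\Phi_{X_i}$ with intensity $Ax_i(t)$, where
\begin{align} \label{eq:power}
0\le x_i(t)\le1,\qquad \frac1T\int_0^T x_i(t)\,dt\le\sigma_i.
\end{align}
It observes $\Phi_{Y_i}=\Phi_{X_1}+\Phi_{X_2}+\Phi_{Z_i}$, where $\Phi_{Z_i}$ is Poisson noise of rate $\lambda_0$. Thus, given the messages and the past of the whole system, the counting process $\Phi_{Y_i}$ has intensity
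\begin{align*}
A\big(s+x_1(t)+x_2(t)\big).
\end{align*}
An adaptive encoder chooses $x_i(t)$ as a predictable function of $W_i$ and of $\Phi_{Y_i}$ before time $t$. Rates are in nats per unit time. The results are the same if the second constraint in \eqref{eq:power} is imposed only in expectation.

Put $\phi(u)=u\log u$, and for $b>0$ and $p\in[0,1]$ define
\begin{align*}
J_b(p)=(1-p)\phi(b)+p\,\phi(b+1)-\phi(b+p).
\end{align*}
Then
\begin{align} \label{eq:curv}
J_b(0)=J_b(1)=0,\qquad -J_b''(p)=\frac{1}{b+p}.
\end{align}
In particular, $J_b$ is concave and nonnegative.

\subsection{Inner and Outer Bounds}
Following \cite{Wyner,SCVA}, cut time into slots of length $\Delta$, hold $x_i(t)$ at a value $X_i\in\{0,1\}$ during a slot, and let $Y_i$ indicate that terminal $i$ counts exactly one photon in it. With $\epsilon=A\Delta$, this is a binary memoryless TWC in which
\begin{align*}
\mathbb{P}[Y_i=1|X_1,X_2]=(s+X_1+X_2)\epsilon+O(\epsilon^2).
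\end{align*}
Take independent inputs with $\mathbb{P}[X_i=1]=p_i$. For fixed $u>0$, the binary entropy function satisfies
\begin{align*}
H_2\big(u\epsilon+O(\epsilon^2)\big)=\epsilon\big[u\log(e/\epsilon)-\phi(u)\big]+o(\epsilon).
\end{align*}
The term linear in $u$ cancels in a mutual information, which leaves $I(X_i;Y_j|X_j=x)=\epsilon J_{s+x}(p_i)+o(\epsilon)$. Therefore
\begin{align}
r_i&\triangleq\lim_{\Delta\to0}\frac{I(X_i;Y_j|X_j)}{\Delta} \nonumber\\
&=A\big[(1-p_j)J_s(p_i)+p_jJ_{s+1}(p_i)\big]. \label{eq:rate}
\end{align}

\begin{defi}[{\cite[Defs.~2 and 3]{SCVA}}]
The inner bound $\Rin$ is the union of $[0,r_1]\times[0,r_2]$ over $p_1\in[0,\sigma_1]$ and $p_2\in[0,\sigma_2]$. The one-way outer bound is $\Routt=[0,\Cowc(\sigma_1)]\times[0,\Cowc(\sigma_2)]$, where
\begin{align*}
\Cowc(\sigma)=A\max_{0\le p\le\sigma}J_s(p).
\end{align*}
\end{defi}

The number $\Cowc(\sigma)$ is the one-way capacity \cite{Davis,Wyner}, although the proofs below use only the formula.

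\subsection{Gap Between the Bounds}
All the estimates we need are in one chain of inequalities.

\begin{lem} \label{lem:compare}
For $0<s\le b$ and $p\in[0,1]$,
\begin{align*}
\frac{s}{b}\,J_s(p)\le J_b(p)\le J_s(p)\le\frac{p(1-p)}{2s}.
\end{align*}
\end{lem}
\begin{IEEEproof}
By \eqref{eq:curv}, the four functions vanish at $p=0$ and $p=1$, and their negated second derivatives are
\begin{align*}
\frac{s}{b(s+p)}\le\frac1{b+p}\le\frac1{s+p}\le\frac1s.
\end{align*}
So each function minus the preceding one is concave and zero at both endpoints, hence nonnegative.
\end{IEEEproof}

The next statement confirms that the two regions bound $\mathcal{C}$. It is \cite[Prop.~1]{SCVA}. For completeness, the Appendix proves it by standard arguments, with adaptive encoders treated explicitly.

\begin{prop} \label{prop:bounds}
$\Rin\subseteq\mathcal{C}\subseteq\Routt$, and $\Rin$ is attained by non-adaptive codes.
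\end{prop}

\begin{thm} \label{thm:main}
For the Poisson TWC with $A>0$, $s>0$, and $\sigma_1,\sigma_2\in[0,1]$,
\begin{align*}
\frac{s}{s+1}\,\Routt\subseteq\Rin\subseteq\mathcal{C}\subseteq\Routt.
\end{align*}
Along every ray from the origin, the outer boundaries of $\Rin$, $\mathcal{C}$, and $\Routt$ differ in each coordinate by at most
\begin{align*}
\frac{A}{8s(s+1)}.
\end{align*}
In particular, for fixed $A$ these gaps are $O(s^{-2})=O(\lambda_0^{-2})$.
\end{thm}
\begin{IEEEproof}
For $i=1,2$, let $p_i$ maximize $J_s$ on $[0,\sigma_i]$. By \eqref{eq:rate} and the first inequality of Lem.~\ref{lem:compare} with $b=s+1$,
\begin{align*}
r_i\ge\frac{s}{s+1}\,AJ_s(p_i)=\frac{s}{s+1}\,\Cowc(\sigma_i).
\end{align*}
This is the first inclusion, and the others are Prop.~\ref{prop:bounds}. The gap in coordinate $i$ is thus at most $\Cowc(\sigma_i)/(s+1)$, and $\Cowc(\sigma_i)\le A/(8s)$ by the last inequality of Lem.~\ref{lem:compare}.
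\end{IEEEproof}

This proves \cite[Thm.~6]{SCVA}. The optimal duty cycles never had to be located, and no expansion in $s$ was made. The same comparison also gives the leading term of the loss at fixed duty cycles.

\begin{cor} \label{cor:const}
For all $s>0$ and $p_1,p_2\in[0,1]$,
\begin{align*}
\frac{Ap_jp_i(1-p_i)}{2(s+1)(s+2)}\le AJ_s(p_i)-r_i\le\frac{Ap_jp_i(1-p_i)}{2s(s+1)}.
\end{align*}
\end{cor}
\begin{IEEEproof}
The middle term is $Ap_j(J_s-J_{s+1})(p_i)$. The negated second derivative of $J_s-J_{s+1}$ is $\frac{1}{(s+p)(s+1+p)}$, which lies between $\frac1{(s+1)(s+2)}$ and $\frac1{s(s+1)}$. Compare with these two multiples of $p(1-p)/2$, as in Lem.~\ref{lem:compare}.
\end{IEEEproof}

Both sides are $Ap_jp_i(1-p_i)/(2s^2)+O(s^{-3})$. With duty cycles $\min(\sigma_1,1/2)$ and $\min(\sigma_2,1/2)$, this is the final formula in the appendix of \cite{SCVA}.

\section{Discussion and Open Problem}
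The two channel classes differ in what a receiver's own signal does to the incoming link. In an ISD channel it only relabels the output, and no rate is lost. In the Poisson channel it raises the background light from $\lambda_0$ to at most $\lambda_0+A$, and at least the fraction $\lambda_0/(\lambda_0+A)$ of the rate survives.

Thm.~\ref{thm:main} bounds the benefit of adaptation from above only, and Cor.~\ref{cor:const} concerns non-adaptive rates. We have not determined whether $\mathcal{C}$ is strictly larger than the convex hull of $\Rin$ at finite $s$, or at what order in $1/s$ they would differ.

\appendix[Proof of Prop.~\ref{prop:bounds}]
\emph{Achievability.} Let $p_i\le\sigma_i$ for $i=1,2$. A code for the slotted channel with cost $X_i$ and budget $\sigma_i$ is a code for the Poisson TWC that obeys \eqref{eq:power}. By Shannon's inner bound, the rates $I(X_i;Y_j|X_j)/\Delta$ are jointly attained without adaptation. Let $\Delta\to0$ and recall that $\mathcal{C}$ is closed.

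\emph{Converse.} We use the likelihood formula for counting processes \cite[Chaps.~II and VI]{Bremaud}, in the following form. Let $N$ have intensity $Au(t)$ on $[0,T]$ relative to a filtration $(\mathcal{F}_t)$, with $u$ confined to a compact subset of $(0,\infty)$. Let $V$ be finite-valued and $\mathcal{F}_0$-measurable. Write $N^{t-}$ for the path before time $t$, and $u_V(t)$ for a predictable version of $\E[u(t)|V,N^{t-}]$. Then the law of $N$ given $V$ has log-density
\begin{align*}
L_V=\int_0^T\log u_V\,dN-A\int_0^T(u_V-1)\,dt
\end{align*}
relative to the Poisson process of rate $A$. In expectation, $dN$ may be replaced by $Au\,dt$. Since $\E[u\log u_V]=\E[\phi(u_V)]$ and $\E[u_V]=\E[u]$, we obtain
\begin{align} \label{eq:lik}
\E[L_V]=A\int_0^T\E\big[\phi(u_V)-u+1\big]\,dt.
\end{align}

Now fix any code, possibly adaptive. Take $N=\Phi_{Y_2}$, so that $u=b+x_1$ with $b(t)=s+x_2(t)\ge s$. Because $b(t)$ is a function of $(W_2,N^{t-})$, we have $u_{W_2}=b+\hat{x}$, where $\hat{x}(t)=\E[x_1(t)|W_2,N^{t-}]$. Then
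\begin{align*}
I(W_1;N|W_2)&=\E[L_{(W_1,W_2)}]-\E[L_{W_2}]\\
&\stackrel{(a)}{\le}A\int_0^T\E\big[\phi(b+x_1)-\phi(b+\hat{x})\big]\,dt\\
&\stackrel{(b)}{\le}A\int_0^T\E\big[J_b(\hat{x})\big]\,dt\\
&\stackrel{(c)}{\le}AT\,J_s\Big(\frac1T\int_0^T\E[x_1]\,dt\Big)\le T\,\Cowc(\sigma_1).
\end{align*}
Here (a) follows from \eqref{eq:lik} and Jensen's inequality $\E[\phi(u_{(W_1,W_2)})]\le\E[\phi(u)]$. For (b), convexity gives $\phi(b+x_1)\le(1-x_1)\phi(b)+x_1\phi(b+1)$, and conditioning on $(W_2,N^{t-})$ turns $x_1$ into $\hat{x}$ on the right. Step (c) uses $J_b\le J_s$ from Lem.~\ref{lem:compare}, the concavity of $J_s$, and $\E[\hat{x}]=\E[x_1]$. The last step uses \eqref{eq:power}.

If terminal $2$ errs with probability $P_e$, Fano's inequality now gives $(1-P_e)\log M_1\le T\,\Cowc(\sigma_1)+\log2$. Every achievable pair therefore has $R_1\le\Cowc(\sigma_1)$ and, by symmetry, $R_2\le\Cowc(\sigma_2)$. \hfill\IEEEQED

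\end{document}
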